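# Full versus partial likelihood in the Cox model with a monotone baseline hazard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a monotonicity assumption on the baseline hazard is worth for estimating the regression coefficients in the Cox model. We derive the limit distribution of the joint maximum likelihood estimator for every monotone baseline hazard, without smoothness assumptions. This estimator is asymptotically equivalent to the partial likelihood estimator, unless the baseline hazard has a flat part on which the mean covariate of the failing subjects varies. In exactly that case the partial likelihood estimator is locally asymptotically inadmissible, and we construct an estimator that dominates it. Maximum likelihood does not realize this gain. For a scalar covariate with a nonzero effect and censoring independent of the covariate, a flat part gives it a strictly larger asymptotic mean squared error than partial likelihood, by a factor that can be arbitrarily large. For a smooth strictly monotone baseline hazard and any number of covariates, it has an explicit bias of order $n^{-2/3}$, and its mean squared error exceeds that of partial likelihood, to leading order, by the square of this bias.

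*Running headline:* Full versus partial likelihood under monotonicity

## 1 Introduction

Cox [8] introduced the proportional hazards model together with a method that estimates the regression coefficients without reference to the baseline hazard. In the same paper he mentioned that the baseline hazard could be restricted qualitatively, for instance to be monotone. He also raised the problem of how the efficiency of inference on the coefficients depends on what is assumed about the baseline. The two extreme cases are well understood. Efron [10] and Oakes [26] computed the loss of information relative to parametric models, and Begun et al. [5] showed that partial likelihood is efficient when nothing is assumed.

Maximum likelihood estimation of a monotone hazard, studied by Marshall and Proschan [24], was brought to the Cox model by Chung and Chang [7]. Lopuhaä and Nane [23] characterized the estimator for a fixed value of the coefficients and obtained its cube root asymptotics. Likelihood ratio tests [25], smoothed estimators [22] and global errors [9] have been treated since. This distribution theory concerns the baseline hazard, with the partial likelihood estimator plugged in. Joint maximization over both parameters is set aside in [23], on the ground that partial likelihood loses little information. The joint estimator can be computed [16], but we know of no limit theory for it, and of no answer to Cox's question for monotone baselines.

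This paper provides both. The answer depends on one condition: the baseline hazard has a flat part on which the mean covariate of the failing subjects is not constant. Monotonicity can be used to improve on partial likelihood at first order if and only if this condition holds. The same condition is necessary and sufficient for the joint maximum likelihood estimator to differ from the partial likelihood estimator at first order. One would therefore expect maximum likelihood to be the better of the two. We prove that it is strictly worse whenever the mean covariate moves monotonically along a line, as it does in a two-sample problem with a common censoring distribution. For smooth strictly monotone baselines, we show that maximum likelihood loses at second order in every dimension. The loss is equivalent to discarding a number of observations of order $n^{2/3}$.

Several earlier results are related to ours. In the partially linear model with a monotone component, Huang [15] proved asymptotic normality of the least squares estimator, and Tripathi [28] showed that monotonicity does not lower the efficiency bound for regular estimators. Cheng and Kosorok [6] give upper bounds for the second order term of semiparametric maximum likelihood estimators. Here that term is identified exactly. Non-normal limits caused by flat parts are known for functionals of the Grenander estimator [17]. In finite-dimensional normal models, an order restriction can increase the risk for a linear function of the mean [11], whereas a single linear inequality cannot [27]. The latter fact is the basis of our improved estimator.

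The paper is arranged as follows. Section 2 contains the assumptions and the estimators, and Section 3 the main results. Section 4 collects standard bounds. The limit distribution is derived in Section 5. Its mean squared error is bounded in Section 6 by means of Groeneboom's description [12] of the convex minorant of Brownian motion. Section 7 proves the second order expansion, and Section 8 treats admissibility.

## 2 Definitions and assumptions

We observe $n$ independent copies $(T_i,\Delta_i,Z_i)$ of $(T,\Delta,Z)$, where $T=\min(X,C)$, $\Delta=1\{X\le C\}$ and $Z\in\mathbb R^p$. Given $Z$, the event time $X$ is independent of the censoring time $C$ and has hazard $\lambda_0(t)\exp(\beta_0^\top Z)$. The law of $(Z,C)$ does not depend on $(\beta_0,\lambda_0)$. We fix $\sigma\in\{1,-1\}$ and assume that $\sigma\lambda_0$ is nondecreasing, so that both directions of monotonicity are treated at once.

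Write $\nabla$ for differentiation with respect to $\beta$, and put $x^{\otimes2}=xx^\top$ and $x^\pm=\max(\pm x,0)$. Symmetric matrices are compared in the positive semidefinite order. Let $\Lambda_0(t)=\int_0^t\lambda_0(s)\,ds$ and
$$
\Phi_n(\beta,t)=\frac1n\sum_{i=1}^n1\{T_i\ge t\}\exp(\beta^\top Z_i),\qquad \Phi(\beta,t)=\mathbb E\,\Phi_n(\beta,t),\qquad \Phi(t)=\Phi(\beta_0,t).
$$
Furthermore, let $e_n(\beta,t)=\nabla\log\Phi_n(\beta,t)$ and $e(t)=\nabla\log\Phi(\beta_0,t)$. Thus $e(t)$ is the mean covariate of a subject observed to fail at time $t$. Finally, let
$$
H(t)=P(T\le t,\Delta=1)=\int_0^t\Phi\,d\Lambda_0,\qquad \mathcal I=\int\nabla^2\log\Phi(\beta_0,t)\,dH(t).
$$
The following conditions are assumed throughout.

**(A1)** There is a $\tau\in(0,\infty)$ with $C\le\tau$, $P(C=\tau)>0$ and $\Lambda_0(\tau)<\infty$. The law of $C$ has no atoms in $[0,\tau)$.

**(A2)** $Z$ is bounded, $\mathcal I$ is nonsingular, and $\beta_0$ is an interior point of a given compact convex set $\Theta$.

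Unlike the conditions in [23], these describe a study with a fixed end of follow-up and bounded covariates. On $[0,\tau]$ the function $\Phi$ is then bounded away from zero, and $e$ is continuous and of bounded variation.

Let $\Omega_n$ be the event that at least $nP(T=\tau)/2$ of the $T_i$ equal $\tau$, and that the observed event times are distinct points of $(0,\tau)$. Its complement has exponentially small probability. We work on $\Omega_n$. Outside it, the estimators may take any value in $\Theta$.

The maximum partial likelihood estimator over $\Theta$ is denoted by $\hat\beta_n$. The corresponding score is
$$
U_n(\beta)=\frac1n\sum_{i=1}^n\Delta_i\{Z_i-e_n(\beta,T_i)\}.
$$

### 2.1 The joint maximum likelihood estimator

The normalized loglikelihood is
$$
\ell_n(\beta,\lambda)=\frac1n\sum_{i=1}^n\Delta_i\{\log\lambda(T_i)+\beta^\top Z_i\}-\int_0^\tau\Phi_n(\beta,t)\lambda(t)\,dt .
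$$
Let $\ell_n(\beta)$ be its maximum over all $\lambda\ge0$ with $\sigma\lambda$ nondecreasing. The joint maximum likelihood estimator $\bar\beta_n$ is any measurable maximizer of $\ell_n(\beta)$ over $\Theta$.

To characterize it, let $f$ be bounded and let $w$ be continuous and strictly increasing on a closed interval $J$. For $a\le t\le b$ in $J$ with $a<b$, the height of $f$ above its chord is
$$
[f,w]_{a,b}(t)=f(t)-\pi f(a)-(1-\pi)f(b),\qquad \pi=\frac{w(b)-w(t)}{w(b)-w(a)}. \tag{1}
$$
Let $\Gamma_J[f,w](t)\ge 0$ be the supremum of (1) over $a$ and $b$. We omit $J$ if it equals $[0,\tau]$. Then $f-\Gamma_J[f,w]$ is the greatest convex minorant (GCM) of the diagram $\{(w(t),f(t)):t\in J\}$. If $df=\varphi\,dw$, with $\varphi$ continuous and of bounded variation, integration by parts gives
$$
[f,w]_{a,b}(t)=-\int_a^b q_{a,b}(s,t)\,d\varphi(s),\qquad q_{a,b}(s,t)=\frac{\{w(s\wedge t)-w(a)\}\{w(b)-w(s\vee t)\}}{w(b)-w(a)}. \tag{2}
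$$

Put $V_n(t)=n^{-1}\sum_i\Delta_i1\{T_i\le t\}$ and $W_n(\beta,t)=\int_0^t\Phi_n(\beta,s)\,ds$. By Lemmas 1 and 2 in [23], which are not affected by censored ties at $\tau$, the maximum over $\lambda$ is attained at a step function $\hat\lambda_n(\cdot\,;\beta)$, and $\sigma\hat\lambda_n$ is the slope of the GCM of the diagram $(W_n,\sigma V_n)$. Hence
$$
G_n(\beta,t):=V_n(t)-\int_0^t\hat\lambda_n(s;\beta)\,W_n(\beta,ds)=\sigma\,\Gamma[\sigma V_n,W_n(\beta,\cdot)](t). \tag{3}
$$

**Lemma 1.** *The function $\ell_n(\beta)$ is concave and differentiable, with $\nabla\ell_n(\beta)=U_n(\beta)+r_n(\beta)$, where*
$$
r_n(\beta)=\int_{(0,\tau]}e_n(\beta,t)\,G_n(\beta,dt)=-\int_{[0,\tau)}G_n(\beta,t)\,e_n(\beta,dt).
$$

*Proof.* Geometric means preserve monotonicity. For $0<s<1$, convexity of the exponential function gives
$$
\ell_n\big(s\beta_1+(1-s)\beta_2,\lambda_1^s\lambda_2^{1-s}\big)\ge s\ell_n(\beta_1,\lambda_1)+(1-s)\ell_n(\beta_2,\lambda_2).
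$$
Hence $\ell_n(\beta)$ is concave. At any $\beta_1$ it is touched from below by the smooth function $\ell_n(\cdot,\hat\lambda_n(\cdot\,;\beta_1))$. It is therefore differentiable there, with the same gradient. This gradient is $n^{-1}\sum_i\Delta_iZ_i-\int e_n\hat\lambda_n\,dW_n=U_n+r_n$. The second expression for $r_n$ follows from $G_n(\beta,0)=G_n(\beta,\tau)=0$. ∎

### 2.2 A corrected partial likelihood estimator

Let $\Lambda_n(t)=\int_0^t\Phi_n(\hat\beta_n,s)^{-1}dV_n(s)$ be the Breslow estimator. Enumerate the subintervals of $(0,\tau)$ with distinct rational end points by $k=1,2,\dots$. Let $\varphi_k$ equal $-\sigma$ on the left half of the $k$th interval, $\sigma$ on its right half, and zero elsewhere. Monotonicity implies $\int\varphi_k\,d\Lambda_0\ge0$. Put
$$
c_k=\int\varphi_ke\,d\Lambda_0,\qquad s_k^2=\int\frac{\varphi_k^2}{\Phi}\,d\Lambda_0+c_k^\top\mathcal I^{-1}c_k .
$$
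Define $\hat c_k$ and $\hat s_k$ by substituting $e_n(\hat\beta_n,\cdot)$, $\Phi_n(\hat\beta_n,\cdot)$, $\Lambda_n$ and $\hat{\mathcal I}=-\nabla U_n(\hat\beta_n)$. The corrected estimator is
$$
\check\beta_n=\hat\beta_n-\sum_{k=1}^\infty2^{-k}\,\frac{\hat{\mathcal I}^{-1}\hat c_k}{1+\hat s_k^2}\Big(\int\varphi_k\,d\Lambda_n\Big)^- , \tag{4}
$$
with $\check\beta_n=\hat\beta_n$ if $\hat{\mathcal I}$ is singular. It imposes one linear inequality at a time and averages the results.

### 2.3 Flat parts

Let $\mathcal J$ be the collection of maximal open subintervals of $(0,\tau)$ on which $\lambda_0$ is a positive constant. We consider two conditions.

**(F)** The function $e$ is nonconstant on some $J\in\mathcal J$.

**(L)** On $\bigcup_{J\in\mathcal J}J$ we have $de=-v\,d\mu$, for a vector $v\ne0$ and a nonnegative measure $\mu$.

Suppose that $C$ is independent of $Z$ and that $\beta_0\neq0$. Then $e(t)$ is the mean of $Z$ under the law $P_t$ with density proportional to $\exp\{\beta_0^\top Z-\Lambda_0(t)\exp(\beta_0^\top Z)\}$ with respect to $P$. Consequently,
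$$
de(t)=-\operatorname{Cov}_t\{Z,\exp(\beta_0^\top Z)\}\,d\Lambda_0(t). \tag{5}
$$
In particular, $\beta_0^\top e$ is strictly decreasing wherever $\lambda_0>0$, so (F) just says that $\mathcal J$ is not empty. Moreover, (L) holds whenever $\mathbb E[Z\mid\beta_0^\top Z]$ is affine in $\beta_0^\top Z$. This covers every scalar covariate and all elliptically symmetric covariates.

## 3 Main results

We now state the main results, whose proofs occupy Sections 5 to 8. Let $\xi\sim N(0,\mathcal I^{-1})$, and let $\mathbb W$ be a standard two-sided Brownian motion independent of $\xi$. For $h\in\mathbb R^p$, put
$$
Y_h(t)=\mathbb W(H(t))-\int_0^th^\top e\,dH .
$$
Let $D_h=\Gamma_{\bar J}[\sigma Y_h,H]$ on each $J\in\mathcal J$, and $D_h=0$ elsewhere. Define
$$
R(h)=-\sigma\int_0^\tau D_h\,de .
$$

**Theorem 1.** *Assume (A1) and (A2). With probability one, the equation*
$$
h=\xi+\mathcal I^{-1}R(h) \tag{6}
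$$
*has a unique solution $\bar h$, and*
$$
\big(\sqrt n(\hat\beta_n-\beta_0),\ \sqrt n(\bar\beta_n-\beta_0)\big)\xrightarrow{d}(\xi,\bar h).
$$
*Moreover, $\sqrt n(\bar\beta_n-\hat\beta_n)\to0$ in probability if and only if (F) fails.*

The baseline hazard may be unbounded, may vanish on an interval, and may have infinitely many jumps and flat parts. The next theorem compares the two limits.

**Theorem 2.** *Assume (A1) and (A2).*

*(i) If (L) holds, then*
$$
\mathbb E\,\bar h^{\otimes2}\ \ge\ \mathcal I^{-1}+\tfrac13\,\mathbb E(\bar h-\xi)^{\otimes2}.
$$
*Thus $\bar\beta_n$ has at least the asymptotic mean squared error of $\hat\beta_n$ for every linear combination of the coefficients. Under (F), the inequality is strict for some linear combination.*

*(ii) Let $Z$ be uniform on $[0,1]$, $C=\tau=1$ and $\lambda_0\equiv1$. As $\beta_0\to\infty$, we have $\sigma\mathcal I^{1/2}\bar h\to\infty$ in probability. In particular, $\mathbb E\bar h^2/\mathbb E\xi^2\to\infty$.*

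Without (L), we make no claim about the order of the two mean squared errors under (F).

If $\lambda_0$ is strictly monotone, the estimators agree to first order. They can then be compared at the next order, in any dimension and also under covariate-dependent censoring. Let $\mathbb Z=\operatorname{argmin}_t\{\mathbb W(t)+t^2\}$ have the Chernoff distribution, and put $\kappa=2\,\mathbb E\mathbb Z^2\approx0.527$ (see [14]).

**Theorem 3.** *Assume (A1) and (A2). Suppose that $\lambda_0$, $\Phi$ and $e$ are twice continuously differentiable on $[0,\tau]$, and that $\lambda_0>0$ and $\sigma\lambda_0'>0$ on $[0,\tau]$. Let*
$$
\alpha=-\sigma\kappa\,\mathcal I^{-1}\int_0^\tau\Big(\frac{2\lambda_0(t)^2\Phi(t)}{|\lambda_0'(t)|}\Big)^{1/3}de(t).
$$
*Then $n^{2/3}(\bar\beta_n-\hat\beta_n)\to\alpha$ in mean square, $n^{2/3}(\mathbb E\bar\beta_n-\beta_0)\to\alpha$, and*
$$
\begin{aligned}
\mathbb E(\hat\beta_n-\beta_0)^{\otimes2}&=n^{-1}\mathcal I^{-1}+o(n^{-4/3}),\\
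\mathbb E(\bar\beta_n-\beta_0)^{\otimes2}&=n^{-1}\mathcal I^{-1}+n^{-4/3}\alpha^{\otimes2}+o(n^{-4/3}).
\end{aligned}
$$

To estimate $a^\top\beta_0$ as accurately as partial likelihood does from $n$ observations, maximum likelihood therefore needs $n^{2/3}\{(a^\top\alpha)^2/(a^\top\mathcal I^{-1}a)+o(1)\}$ additional ones. If $C$ is independent of $Z$ and $\beta_0\ne0$, then (5) gives $\sigma\beta_0^\top\mathcal I\alpha>0$, so $\alpha\ne0$. For a scalar covariate, the effect is then exaggerated under an increasing baseline hazard and attenuated under a decreasing one.

The last theorem determines when any estimator can improve on $\hat\beta_n$. A *local sequence* at $(\beta_0,\lambda_0)$ is a sequence of parameters
$$
\beta_n=\beta_0+h/\sqrt n,\qquad \lambda_n=\lambda_0\exp(g_n/\sqrt n),
$$
where $\sigma\lambda_n$ is nondecreasing and the functions $g_n$ are uniformly bounded and converge pointwise. We call an estimator $\beta_n^*$ *locally as good as* $\hat\beta_n$ if, along every local sequence, $\sqrt n(\beta_n^*-\beta_n)$ is tight and each of its limit laws has second moment matrix at most $\mathcal I^{-1}$.

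**Theorem 4.** *Assume (A1) and (A2).*

*(i) The estimator $\check\beta_n$ is locally as good as $\hat\beta_n$. If (F) holds, then under $(\beta_0,\lambda_0)$ we have $\sqrt n(\check\beta_n-\beta_0)\xrightarrow{d}\check h$, where $\mathbb E|\check h|^2<\mathbb E|\xi|^2$.*

*(ii) If (F) fails and $\beta_n^*$ is locally as good as $\hat\beta_n$, then $\sqrt n(\beta_n^*-\hat\beta_n)\to0$ in probability under $(\beta_0,\lambda_0)$.*

Under (F) the estimator $\check\beta_n$ is not regular. In contrast to Hodges' estimator, it does not pay for its gain along any local sequence.

## 4 Preliminary bounds

The letters $K$ and $c$ denote positive constants that may change from line to line. We write $Y_n=\widetilde O(a_n)$ if $P(|Y_n|>n^\varepsilon a_n)=O(n^{-k})$ for all $\varepsilon,k>0$. Such a bound holds uniformly in a parameter if one exceptional event serves for all its values. Let
$$
A_n(t)=\int_0^t\Phi_n(\beta_0,s)\,d\Lambda_0(s),\qquad M_n=V_n-A_n .
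$$
Then $nM_n$ is a counting process martingale, and for every $\beta$,
$$
V_n(t)=\int_0^t\lambda_0(s)\,W_n(\beta,ds)+M_n(t)+\int_0^t\{\Phi_n(\beta_0,s)-\Phi_n(\beta,s)\}\,d\Lambda_0(s). \tag{7}
$$
On $\Omega_n$, the function $\log\Phi_n$ and its first three derivatives in $\beta$ are bounded on $\Theta\times[0,\tau]$. Their total variation over a time interval $[s,t]$ is at most $Kn^{-1}\#\{i:s\le T_i<t\}$. We use these facts without further mention.

**Lemma 2.** *(i) Let $F_n(t)$ be one of $V_n(t)$, $A_n(t)$, $n^{-1}\#\{i:T_i<t\}$, or $\nabla^j\Phi_n(\beta_0,t)$ with $j\le2$. Let $F_n^\circ=F_n-\mathbb EF_n$. Uniformly in $0\le s<t\le\tau$,*
$$
F_n^\circ(t)=\widetilde O(n^{-1/2}),\qquad F_n^\circ(t)-F_n^\circ(s)=\widetilde O\big(n^{-1/2}P(s\le T<t)^{1/2}+n^{-1}\big).
$$

*(ii) Uniformly on $\Theta$, $-\nabla U_n(\beta)=\mathcal I+\widetilde O(n^{-1/2}+|\beta-\beta_0|)$. Moreover, $U_n(\beta_0)=\widetilde O(n^{-1/2})$ and*
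$$
\hat\beta_n-\beta_0=\mathcal I^{-1}U_n(\beta_0)+\widetilde O(n^{-1}),\qquad n\,\mathbb EU_n(\beta_0)^{\otimes2}=\mathcal I+o(n^{-1/3}).
$$

*(iii) $(\sqrt nU_n(\beta_0),\sqrt nM_n)$ converges in distribution to $(\mathcal I\xi,\mathbb W\circ H)$.*

*Proof.* Each entry of $F_n$ is a difference of averages of independent, uniformly bounded, monotone processes. Their increments over $[s,t]$ have absolute mean, and hence variance, at most $KP(s\le T<t)$. Apply Bernstein's inequality on a grid of $n$ cells, each of probability at most $1/n$, and use monotonicity between grid points. This proves (i).

The first claim in (ii) follows from (i), because $-\nabla U_n(\beta)=\int\nabla^2\log\Phi_n(\beta,\cdot)\,dV_n$. When its terms are ordered by event time, $nU_n(\beta_0)$ is a sum of at most $n$ bounded martingale differences. Their conditional covariances, given the past and the time of the event, add up to $-n\nabla U_n(\beta_0)$. This gives the second moment, and Azuma's inequality gives the bound on $U_n(\beta_0)$. Concavity of the log partial likelihood now yields $\hat\beta_n-\beta_0=\widetilde O(n^{-1/2})$, and Taylor's formula yields the expansion.

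Part (iii) is the martingale central limit theorem, as in [2]. The limits are independent because the two martingales are orthogonal. ∎

## 5 Limit distribution

We first describe the effect of a small perturbation on a convex diagram. For a fixed abscissa this is the directional derivative of the GCM; see Beare and Fang [4].

**Lemma 3.** *Let $f_n\to f$ uniformly on $[0,\tau]$, with $f$ continuous. Let $w_n$ and $w$ be absolutely continuous, with $w_n'\to w'$ uniformly and $c\le w'\le K$. Put $k_n(t)=\sigma\int_0^t\lambda_0\,dw_n$. Then $\Gamma[f_n+\sqrt nk_n,w_n]$ converges uniformly to a continuous function $D$. This function equals $\Gamma_{\bar J}[f,w]$ on each maximal open interval $J$ on which $\lambda_0$ is constant, and vanishes elsewhere.*

*Proof.* It suffices to show that $d_n:=\Gamma[f_n+\sqrt nk_n,w_n](t_n)\to D(t)$ whenever $t_n\to t$.

If $a<t<b$ lie in some $\bar J$, then $[k_n,w_n]_{a,b}(t_n)=0$ for large $n$. Together with $d_n\ge0$, this gives $\liminf d_n\ge D(t)$.

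For the upper bound, choose chords $(a_n,b_n)$ that attain $d_n$ to within $1/n$, and pass to a subsequence along which they converge to $(a,b)$. By convexity, $[k_n,w_n]_{a_n,b_n}(t_n)\le0$. If $t\in\{a,b\}$, then $[f_n,w_n]_{a_n,b_n}(t_n)\to0$, so $d_n\to0$. If $a<t<b$, then $[k_n,w_n]_{a_n,b_n}(t_n)$ converges to $[k,w]_{a,b}(t)$, where $k=\lim k_n$. This limit is zero, because $d_n\ge0$ and the $f_n$ are bounded. A convex function that meets a chord at an interior point is affine, so $\lambda_0$ is constant on $(a,b)$. Hence $\limsup d_n\le[f,w]_{a,b}(t)\le D(t)$. ∎

Next we differentiate $R$. If $s$ and $t$ lie in the same component $(a,b)$ of $\{D_h>0\}$, let $q_h(s,t)$ be the kernel $q_{a,b}(s,t)$ of (2), with $w=H$. Otherwise let $q_h(s,t)=0$. This is the covariance function of independent Brownian bridges on the components. Therefore
$$
Q(h)=\iint q_h(s,t)\,de(s)\,de(t)^\top=\sum_{(a,b)}\int_a^b(e-\bar e_{a,b})^{\otimes2}\,dH, \tag{8}
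$$
where $\bar e_{a,b}$ is the $H$-average of $e$ over $(a,b)$. The matrices $Q(h)$ are positive semidefinite and uniformly bounded.

**Lemma 4.** *For all $h_0,h_1\in\mathbb R^p$,*
$$
R(h_1)-R(h_0)=-\int_0^1Q\big(h_0+s(h_1-h_0)\big)\,ds\ (h_1-h_0).
$$

*Proof.* For fixed $t$, the map $h\mapsto D_h(t)$ is a supremum of affine functions and hence convex. If $D_h(t)>0$, the supremum is attained by the chord over the component containing $t$. By (2), the vector $\sigma\int q_h(s,t)\,de(s)$ is then a subgradient at $h$. If $D_h(t)=0$, this vector is zero and is again a subgradient. Along a segment, a finite convex function is the integral of any selection of its subgradients. It remains to integrate this identity against $-\sigma\,de(t)$. ∎

**Proof of Theorem 1.** Let $\Sigma(h)=\mathcal I(\xi-h)+R(h)$. By Lemma 4, $\Sigma$ is Lipschitz and
$$
(h_1-h_0)^\top\{\Sigma(h_1)-\Sigma(h_0)\}\le-c|h_1-h_0|^2. \tag{9}
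$$
Hence $h\mapsto h+\delta\Sigma(h)$ is a contraction for small $\delta>0$, and $\Sigma$ has a unique zero $\bar h$. By (9), $|\bar h|\le K|\Sigma(0)|$, so $\bar h$ has moments of all orders.

By Skorokhod's representation theorem, we may assume that the convergences in Lemma 2 hold almost surely. Let $h_n\to h$ and $\beta=\beta_0+h_n/\sqrt n$. Multiplied by $\sqrt n$, the sum of the last two terms in (7) converges uniformly to $Y_h$. Apply Lemma 3 with $w_n=W_n(\beta,\cdot)$ and $w'=\Phi$. On each $J\in\mathcal J$, the function $w$ is an increasing affine function of $H$. On an interval where $\lambda_0=0$, the function $Y_h$ is constant. Thus (3) gives
$$
\sqrt n\,G_n(\beta,\cdot)\to\sigma D_h\quad\text{uniformly on }[0,\tau].
$$
The functions $e_n(\beta,\cdot)$ converge uniformly to $e$ and have uniformly bounded variation, and $D_h$ is continuous. The Helly–Bray theorem therefore gives $\sqrt nr_n(\beta)\to R(h)$. With Lemmas 1 and 2, we conclude that
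$$
\sqrt n\,\nabla\ell_n(\beta_0+h/\sqrt n)\to\Sigma(h),
$$
uniformly for $h$ in compact sets. By (9), on any fixed sphere around $\bar h$ the left side eventually points inward. By concavity, all maximizers then lie inside that sphere. This proves the joint convergence.

If (F) fails, then $R\equiv0$ and $\bar h=\xi$. Suppose that (F) holds, and choose $t\in J\in\mathcal J$ such that $e$ is nonconstant on every neighborhood of $t$. By the law of the iterated logarithm, the Brownian path almost surely has no supporting line at $H(t)$, even after addition of any Lipschitz function. Hence $D_h(t)>0$ for all $h$, and (8) shows that $Q(h)\ne0$ for all $h$. By Lemma 4, the continuous function $R$ is almost surely not identically zero. Since $\xi$ is independent of $R$ and has a positive density, $P(R(\xi)\ne0)>0$. Thus $P(\bar h\ne\xi)>0$. ∎

## 6 Mean squared error at flat baseline hazards

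The proof of Theorem 2 rests on the following inequality. The constant 3 comes from the representation of a Brownian excursion as the norm of a three-dimensional Brownian bridge. Any constant larger than 2 would suffice to show that maximum likelihood is the worse estimator.

**Lemma 5.** *Let $\mathbf b$ be a measurable process in $\mathbb R^3$ whose coordinates are independent centered Gaussian processes with a common bounded covariance function $q\ge0$. Let $\mu$ be a finite nonnegative measure, $L=\int|\mathbf b|\,d\mu$ and $S=\iint q\,d\mu\,d\mu$. Then*
$$
(1+S)\,\mathbb E\big[L^2\exp(-L^2/2)\big]\ge3S\,\mathbb E\exp(-L^2/2).
$$

*Proof.* We may assume $S>0$. The vector $\eta=S^{-1/2}\int\mathbf b\,d\mu$ is standard normal in $\mathbb R^3$, and $|\eta|\le S^{-1/2}L$. Put $k(t)=S^{-1/2}\int q(s,t)\,d\mu(s)\ge0$. The process $\mathbf b-k\eta$ is independent of $\eta$. With this process held fixed, $L$ is a Lipschitz function of $\eta$, with constant $\int k\,d\mu=S^{1/2}$. Gaussian integration by parts in $\eta$ gives
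$$
3\,\mathbb E\exp(-L^2/2)=\mathbb E\Big[\Big(|\eta|^2+L\,\eta^\top\frac{\partial L}{\partial\eta}\Big)\exp(-L^2/2)\Big]\le\mathbb E\Big[\Big(\frac{L^2}S+L^2\Big)\exp(-L^2/2)\Big].\qquad∎
$$

**Proof of Theorem 2(i).** We first reduce the problem to one dimension. Take $\mu$ to be concentrated on the union of the intervals in $\mathcal J$, and normalize so that $v^\top\mathcal I^{-1}v=1$. Put $m(t)=\mu[0,t]$, $B=\sigma\mathbb W\circ H$ and $\theta=\sigma v^\top h$. On each $J\in\mathcal J$, the function $\sigma Y_h$ differs from
$$
B(t)+\theta\int_0^tm\,dH \tag{10}
$$
by an affine function of $H$. Hence $D_h$ and $q_h$ depend on $h$ only through $\theta$, and we write $D_\theta$ and $q_\theta$. Let
$$
L(\theta)=\int D_\theta\,d\mu,\qquad S(\theta)=\iint q_\theta\,d\mu\,d\mu .
$$
Then $R(h)=\sigma vL(\theta)$, and $L'=-S$ almost everywhere by Lemma 4.

The variable $\zeta=\sigma v^\top\xi$ is standard normal, and $\xi^\perp=\xi-\sigma\mathcal I^{-1}v\zeta$ is independent of $(\zeta,B)$. Equation (6) becomes
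$$
\bar h=\xi^\perp+\sigma\mathcal I^{-1}v\,\bar\theta,\qquad \bar\theta-L(\bar\theta)=\zeta. \tag{11}
$$
Write $\bar L=L(\bar\theta)$ and $\bar S=S(\bar\theta)$. Then
$$
\mathbb E\bar h^{\otimes2}-\mathcal I^{-1}=(\mathbb E\bar\theta^2-1)(\mathcal I^{-1}v)^{\otimes2},\qquad \mathbb E(\bar h-\xi)^{\otimes2}=\mathbb E\bar L^2\,(\mathcal I^{-1}v)^{\otimes2}.
$$
For fixed $B$, the map $\theta\mapsto\theta-L(\theta)$ is bi-Lipschitz, with derivative $1+S(\theta)$. Thus $\partial\bar L/\partial\zeta=-\bar S/(1+\bar S)$ almost everywhere, and Stein's identity gives
$$
\mathbb E\bar\theta^2-1=\mathbb E\bar L^2+2\,\mathbb E[\zeta\bar L]=\mathbb E\bar L^2-2\,\mathbb E\frac{\bar S}{1+\bar S}.
$$
It therefore suffices to prove
$$
\mathbb E\bar L^2\ge3\,\mathbb E\frac{\bar S}{1+\bar S}. \tag{12}
$$

To do so, we compute the law of $(\bar L,\bar S)$. Let $\phi$ be the standard normal density. For measurable $F\ge0$, the substitution $\zeta=\theta-L(\theta)$ gives
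$$
\mathbb EF(\bar L,\bar S)=\int\mathbb E\big[F(L(\theta),S(\theta))\,\{1+S(\theta)\}\,\phi(\theta-L(\theta))\big]\,d\theta .
$$
By the Cameron–Martin formula, we may remove the drift from (10) if we insert the factor
$$
\exp\Big(\theta\int m\,dB-\frac{\theta^2}2\int m^2\,dH\Big).
$$
Write $L=L(0)$, $S=S(0)$ and $\underline B=B-D_0$. Integration by parts yields
$$
\int m\,dB=m(\tau)\underline B(\tau)-\int\underline B\,d\mu-L .
$$
Since $\phi(\theta-L)=\phi(\theta)\exp(\theta L-L^2/2)$, the two terms $\theta L$ in the exponent cancel. After integration over $\theta$ we obtain
$$
\mathbb EF(\bar L,\bar S)=\mathbb E\big[\omega(\underline B)\,F(L,S)\,(1+S)\exp(-L^2/2)\big], \tag{13}
$$
where $\omega(\underline B)\ge0$ depends on $\underline B$ only.

We now use Groeneboom's theorem [12]: conditionally on the GCM of a Brownian path, the differences between the path and its GCM, between consecutive vertices, are independent Brownian excursions. The theorem is carried over from the half line to Brownian bridges on compact intervals in Section 2 of [3].

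In the time scale $H$, the bridges of $B$ over the intervals in $\mathcal J$ are independent of each other and of the path interpolated linearly across these intervals. A Brownian excursion is distributed as the norm of a three-dimensional Brownian bridge. It follows that, given $\underline B$, the kernel $q_0$ is fixed and $D_0$ is distributed as $|\mathbf b|$ in Lemma 5, with $q=q_0$. Apply that lemma conditionally on $\underline B$, multiply by $\omega(\underline B)$ and take expectations. By (13), the result is (12). ∎

**Proof of Theorem 2(ii).** Write $\beta=\beta_0$. Under the law $P_t$ in (5), the variable $\chi=t\exp(\beta Z)$ is standard exponential, conditioned to lie in $[t,t\exp\beta]$. Furthermore,
$$
H'(t)=\frac{\exp(-t)-\exp(-t\exp\beta)}{\beta t},\qquad -e'(t)=\frac{\operatorname{Cov}_t(\log\chi,\chi)}{\beta t},\qquad \operatorname{Var}_tZ=\frac{\operatorname{Var}_t\log\chi}{\beta^2}.
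$$
For an unconditioned standard exponential variable, $\operatorname{Cov}(\log\chi,\chi)=1$. Fix $\varepsilon\in(0,1/2)$. As $\beta\to\infty$, uniformly on the interval where $-(1-\varepsilon)\beta\le\log t\le-\varepsilon\beta$, we have
$$
\beta tH'(t)\to1,\qquad -de/dH\to1,\qquad \operatorname{Var}_tZ\to0 .
$$
The $H$-measure of this interval tends to $1-2\varepsilon$, while $H(1)\le1$ and $\operatorname{Var}_tZ\le1$. Since $\varepsilon$ is arbitrary, $\mathcal I=\int\operatorname{Var}_tZ\,dH\to0$.

Put $\nu=\mathcal I^{-1/2}$, so that $d\mu=-\nu\,de$, and pass to the time scale $u=H(t)$. For large $\beta$, the density of $\mu$ lies between $\nu/2$ and $2\nu$ on $[1/4,3/4]$. Fix $\theta\in\mathbb R$. For $u\in[1/3,2/3]$, use the chord with end points $u\pm1/\nu$ in (10). By (2) and $D_\theta\ge0$,
$$
D_\theta(u)\ge\nu^{-1/2}N_u^+-|\theta|/\nu,\qquad N_u=\nu^{1/2}\big\{B(u)-\tfrac12B(u-1/\nu)-\tfrac12B(u+1/\nu)\big\}.
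$$
Hence
$$
L(\theta)\ge\tfrac12\nu^{1/2}\int_{1/3}^{2/3}N_u^+\,du-|\theta|/6 .
$$
Each $N_u$ is $N(0,1/2)$, and two of them are independent if their indices are more than $2/\nu$ apart. The integral therefore converges in probability to a positive constant, so $L(\theta)\to\infty$ in probability. By (11), $P(\bar\theta\le\theta)=P(\zeta\le\theta-L(\theta))\to0$. Since $\bar\theta=\sigma\mathcal I^{1/2}\bar h$, the claim follows. ∎

## 7 Second order expansion

In this section the conditions of Theorem 3 are in force. Since $\Phi$ is Lipschitz and $Z$ is bounded, $P(s\le T<t)\le K(t-s)$ for $0\le s<t\le\tau$. We will approximate $\bar\beta_n-\hat\beta_n$ by a functional of a Poisson process that is exactly uncorrelated with $U_n(\beta_0)$. The first step is a bound of Kiefer–Wolfowitz type.

**Lemma 6.** *Uniformly in $|\beta-\beta_0|\le n^{-1/3}$:*

*(i) $\sup_t|G_n(\beta,t)|=\widetilde O(n^{-2/3})$;*

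*(ii) the intervals on which $\hat\lambda_n(\cdot\,;\beta)$ is constant have length $\widetilde O(n^{-1/3})$;*

*(iii) $\int_0^\tau|\hat\lambda_n(t;\beta)-\lambda_0(t)|\,dt=\widetilde O(n^{-1/3})$.*

*Proof.* For $a\le t\le b$, put $x=t-a$, $y=b-t$ and $z=x\wedge y$. With $w=W_n(\beta,\cdot)$, the weights in (1) satisfy $\pi\le Ky/(x+y)$ and $1-\pi\le Kx/(x+y)$.

Multiply (7) by $\sigma$ and insert its three terms in (1). By (2), the first contributes at most $-cxy$. The third contributes at most $Kn^{-1/3}z$. For the second, use Lemma 2(i) and the inequality $y\sqrt x+x\sqrt y\le2(x+y)\sqrt z$. We obtain, uniformly in $a,t,b$ and $\beta$,
$$
[\sigma V_n,W_n(\beta,\cdot)]_{a,b}(t)\le-cz^2+Kn^{-1/3}z+\widetilde O\big(\sqrt{z/n}+n^{-1}\big). \tag{14}
$$
Maximizing over $z$ proves (i).

Let $a$ and $b$ be consecutive vertices of the GCM, and let $t$ be their midpoint. The left side of (14) is unchanged if $V_n$ is replaced by $G_n$. It is at least $-1/n$, since $\sigma G_n\ge0$ everywhere and $\sigma G_n\le1/n$ at the vertices. This proves (ii).

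By (3), (7) and (i), the integral of $\hat\lambda_n-\lambda_0$ with respect to $W_n$, over any interval of length $n^{-1/3}$, is $\widetilde O(n^{-2/3})$. By monotonicity, $\hat\lambda_n(t)$ lies between its $W_n$-averages over the two such intervals adjacent to $t$. Hence $\hat\lambda_n-\lambda_0=\widetilde O(n^{-1/3})$ uniformly on $[n^{-1/3},\tau-n^{-1/3}]$. On the two remaining intervals, use $|\hat\lambda_n-\lambda_0|\le(\hat\lambda_n-\lambda_0)+2\lambda_0$. This proves (iii). ∎

**Lemma 7.** *We have $\bar\beta_n-\beta_0=\widetilde O(n^{-1/2})$ and*
$$
\bar\beta_n-\hat\beta_n=-\mathcal I^{-1}\int_0^\tau G_n(\bar\beta_n,t)\,de(t)+\widetilde O(n^{-1}).
$$

*Proof.* By Lemmas 1 and 6, $r_n(\beta)=\widetilde O(n^{-2/3})$ uniformly in $|\beta-\beta_0|\le n^{-1/3}$. Let $0<\varepsilon<1/6$. By Lemma 2(ii), $\nabla\ell_n$ points inward on the sphere $|\beta-\beta_0|=n^{-1/2+\varepsilon}$, except with probability $O(n^{-k})$ for every $k$. Concavity gives the first claim and $\nabla\ell_n(\bar\beta_n)=0$. Thus $U_n(\bar\beta_n)-U_n(\hat\beta_n)=-r_n(\bar\beta_n)$, and
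$$
\bar\beta_n-\hat\beta_n=\mathcal I^{-1}r_n(\bar\beta_n)+\widetilde O(n^{-7/6}).
$$

Write $G_n=G_n(\bar\beta_n,\cdot)$. The function $e_n(\bar\beta_n,\cdot)-e_n(\beta_0,\cdot)$ has total variation $\widetilde O(n^{-1/2})$, so it contributes $\widetilde O(n^{-7/6})$ to $r_n(\bar\beta_n)$. It remains to show that $\int\eta_n\,dG_n=\widetilde O(n^{-1})$, where
$$
\eta_n=e_n(\beta_0,\cdot)-e=\frac{\nabla(\Phi_n-\Phi)-e\,(\Phi_n-\Phi)}{\Phi_n}\bigg|_{\beta=\beta_0}.
$$
Divide $(0,\tau]$ into $\lceil n^{1/3}\rceil$ cells $(t_j,t_{j+1}]$ of equal length, and put $\eta_n^*=\eta_n(t_j)$ on the $j$th cell. By Lemma 2(i), $\sup|\eta_n-\eta_n^*|=\widetilde O(n^{-2/3})$, and $\eta_n^*$ has total variation $\widetilde O(n^{-1/3})$. Integration by parts and Lemma 6(i) give $\int\eta_n^*\,dG_n=\widetilde O(n^{-1})$.

For the integral of $\eta_n-\eta_n^*$, write
$$
dG_n=dM_n+\{\Phi_n(\beta_0,t)\lambda_0(t)-\Phi_n(\bar\beta_n,t)\hat\lambda_n(t;\bar\beta_n)\}\,dt .
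$$
By Lemma 6(iii), the second part contributes $\widetilde O(n^{-1})$. For the first part, truncate the coordinates of the predictable process $\eta_n-\eta_n^*$ at $\delta=n^{-2/3+\varepsilon}$. Its integral with respect to $nM_n$ is then a martingale with jumps at most $K\delta$ and predictable variation at most $Kn\delta^2$. Bernstein's inequality for martingales [29] gives $\int(\eta_n-\eta_n^*)\,dM_n=\widetilde O(n^{-7/6})$. ∎

We now generate the data by a random time change, as in Kurtz [21]. Let $\Pi$ be a unit rate Poisson process, independent of the pairs $(Z_i,C_i)$. Going forward in time, let an event occur whenever $nA_n(t)$ reaches a point of $\Pi$. Using a new independent uniform variable, assign this event to one of the subjects at risk, with probabilities proportional to $\exp(\beta_0^\top Z_i)$. The resulting counting processes have the intensities of the Cox model, so the data have the correct law. With $\Pi_n(u)=\Pi(nu)/n$, we have
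$$
V_n=\Pi_n\circ A_n,\qquad \mathbb E[U_n(\beta_0)\mid\Pi]=0. \tag{15}
$$
The second identity holds because each term of $U_n(\beta_0)$ has mean zero, given $\Pi$, the $(Z_i,C_i)$ and the earlier assignments.

On $[0,H(\tau)]$, define the deterministic functions
$$
\psi=\log\lambda_0\circ H^{-1},\qquad w(u)=\int_0^u\exp(-\psi(s))\,ds .
$$
Let $\rho=n^{-1/4}$ and $I_n=[2\rho,H(\tau)-2\rho]$, and put
$$
\Gamma_n(u)=\Gamma_{[u-\rho,u+\rho]}[\sigma\Pi_n,w](u),\qquad \Xi_n=-\sigma\int_{I_n}\Gamma_n\,d(e\circ H^{-1}).
$$
The vector $\Xi_n$ is a function of $\Pi$ alone.

**Lemma 8.** *We have $\bar\beta_n-\hat\beta_n=\mathcal I^{-1}\Xi_n+\widetilde O(n^{-11/12})$.*

*Proof.* On $\Omega_n$ the function $A_n$ is bi-Lipschitz, and $\sup|A_n'-H'|=\widetilde O(n^{-1/2})$. Let $w_n(u)=W_n(\bar\beta_n,A_n^{-1}(u))$. By (3) and (15),
$$
\sigma G_n(\bar\beta_n,A_n^{-1}(u))=\Gamma_{[0,A_n(\tau)]}[\sigma\Pi_n,w_n](u).
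$$
The supremum on the right is approached by chords whose end points tend to the vertices adjacent to $u$. By Lemma 6(ii), for all $u\in I_n$ we may therefore restrict the chords to the window $[u-\rho,u+\rho]$, except with probability $O(n^{-k})$ for every $k$.

Next we replace $w_n$ by $w$. We have
$$
\log\frac{w_n'}{w'}(A_n(t))=\log\frac{\Phi_n(\bar\beta_n,t)}{\Phi_n(\beta_0,t)}+\big\{\psi(A_n(t))-\psi(H(t))\big\}.
$$
The first term equals $(\bar\beta_n-\beta_0)^\top\int_0^1e_n(\beta_0+s(\bar\beta_n-\beta_0),t)\,ds$. Its oscillation over a window is $\widetilde O(n^{-1/2}\rho)$. The same bound holds for the second term, whose derivative is $\widetilde O(n^{-1/2})$. Hence the weights $\pi$ in (1) for $w_n$ and for $w$ differ by $\widetilde O(n^{-1/2}\rho)$. Since $\Pi_n$ increases by $\widetilde O(\rho)$ over a window, we find, uniformly on $I_n$,
$$
\sigma G_n(\bar\beta_n,A_n^{-1}(u))=\Gamma_n(u)+\widetilde O(n^{-1}).
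$$

Now substitute $u=A_n(t)$ in the integral of Lemma 7. The part outside $I_n$ contributes $\widetilde O(\rho n^{-2/3})=\widetilde O(n^{-11/12})$. On $I_n$, the derivatives of $e\circ A_n^{-1}$ and $e\circ H^{-1}$ differ by $\widetilde O(n^{-1/2})$, which causes an error $\widetilde O(n^{-7/6})$. ∎

The local limit in the next proof is the one found by Wang [30] and by Kulikov and Lopuhaä [20] for the distance between an empirical distribution function and its concave majorant.

**Lemma 9.** *We have $n^{2/3}\Xi_n\to\mathcal I\alpha$ in mean square.*

*Proof.* Fix $u\in I_n$, put $\gamma=|\psi'(u)|/2$, and consider the chord with end points $u-x$ and $u+y$, where $0\le x,y\le\rho$. Since $w''/w'=-\psi'$, Taylor's formula gives
$$
\pi=\frac y{x+y}+O(\rho),\qquad \sigma\{\pi x-(1-\pi)y\}=-\gamma xy+O(\rho^3).
$$
The second expression is the contribution of the mean of $\sigma\Pi_n$ to (1). The quantity $-\gamma xy$ is the height at zero of the parabola $\gamma s^2$ above its chord over $[-x,y]$.

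By the Komlós–Major–Tusnády theorem [19, 21], $\Pi_n(s)-s$ can be coupled with $n^{-1/2}$ times a Brownian motion, with error $\widetilde O(n^{-1})$ uniformly on bounded intervals. Replacing $\pi$ by $y/(x+y)$ in the Brownian term costs $\widetilde O(\rho\sqrt{\rho/n})$. After rescaling time by $(n\gamma^2)^{-1/3}$, we obtain, uniformly in $u$,
$$
n^{2/3}\Gamma_n(u)=\gamma^{-1/3}\mathcal G_r+\widetilde O(n^{-1/12}),\qquad r=\rho(n\gamma^2)^{1/3}\to\infty .
$$
Here $\mathcal G_r$ is distributed as $\Gamma_{[-r,r]}[\mathbb W(s)+s^2,s](0)$.

Let $\Psi(a)=\sup_s\{as-\mathbb W(s)-s^2\}$. As $r\to\infty$, the variable $\Gamma_{[-r,r]}[\mathbb W(s)+s^2,s](0)$ increases to minus the value at zero of the GCM of $\mathbb W(s)+s^2$ on $\mathbb R$. By convex duality, this limit is $\min_a\Psi(a)$. It is bounded by $\Psi(0)$, which has moments of all orders.

The derivative of the convex function $\Psi$ at $a$ is the location of the supremum, which is distributed as $\mathbb Z+a/2$. Therefore
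$$
\mathbb E\Big[\Psi(0)-\min_a\Psi(a)\Big]=\int_{-\infty}^0\mathbb E(\mathbb Z+a/2)^+\,da+\int_0^\infty\mathbb E(\mathbb Z+a/2)^-\,da=\mathbb E\mathbb Z^2 .
$$
Groeneboom [13] proved that $\mathbb E\Psi(0)=3\,\mathbb E\mathbb Z^2$; see also (1.7) in [18]. Hence $\mathbb E\mathcal G_r\to\kappa$.

Since $0\le\Gamma_n(u)\le\Pi_n(H(\tau))$, the exceptional events do not affect moments. Thus $n^{2/3}\Gamma_n(u)$ has uniformly bounded second moments, and its mean tends to $\kappa\gamma^{-1/3}$. At $u=H(t)$ we have $\gamma=|\lambda_0'(t)|/\{2\lambda_0(t)^2\Phi(t)\}$. Dominated convergence now gives $n^{2/3}\mathbb E\Xi_n\to\mathcal I\alpha$. Finally, $\Gamma_n(u_1)$ and $\Gamma_n(u_2)$ are independent if $|u_1-u_2|>2\rho$, so the covariance matrix of $n^{2/3}\Xi_n$ is $O(\rho)$. ∎

**Proof of Theorem 3.** By Lemmas 2 and 8,
$$
\hat\beta_n-\beta_0=\mathcal I^{-1}U_n(\beta_0)+\widetilde O(n^{-1}),\qquad \bar\beta_n-\beta_0=\mathcal I^{-1}\{U_n(\beta_0)+\Xi_n\}+\widetilde O(n^{-11/12}).
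$$
The estimators and $U_n(\beta_0)$ are bounded, and $|\Xi_n|\le K\Pi_n(H(\tau))$. Both remainders therefore have $L_2$-norm $o(n^{-5/6})$. Since the main terms have $L_2$-norm $O(n^{-1/2})$, the remainders change the second moment matrices by $o(n^{-4/3})$. By (15),
$$
\mathbb EU_n(\beta_0)=0,\qquad \mathbb E[U_n(\beta_0)\Xi_n^\top]=0 .
$$
All assertions now follow from Lemma 2(ii) and Lemma 9. ∎

## 8 Admissibility

Consider a local sequence with $g_n\to g$. Expansion of the counting process likelihood (see Chapter VIII in [1]) shows that, under $(\beta_0,\lambda_0)$, its loglikelihood ratio is
$$
\sqrt n\,h^\top U_n(\beta_0)+\sqrt n\int(g+h^\top e)\,dM_n-\frac12h^\top\mathcal Ih-\frac12\int(g+h^\top e)^2dH+o_p(1). \tag{16}
$$
In particular, local sequences are contiguous. The standard expansion of the Breslow estimator [2] reads, uniformly in $t\le\tau$,
$$
\Lambda_n(t)-\Lambda_0(t)=\int_0^t\frac{dM_n}{\Phi}-(\hat\beta_n-\beta_0)^\top\int_0^te\,d\Lambda_0+o_p(n^{-1/2}). \tag{17}
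$$

**Proof of Theorem 4(i).** By (17), the limiting covariances of $\sqrt n(\hat\beta_n-\beta_0)$ and $\sqrt n\int\varphi_k\,d(\Lambda_n-\Lambda_0)$ with (16) are $h$ and $\int\varphi_kg\,d\Lambda_0$. By Le Cam's third lemma, along every local sequence,
$$
\sqrt n(\hat\beta_n-\beta_n)\xrightarrow{d}\xi,\qquad \sqrt n\int\varphi_k\,(d\Lambda_n-\lambda_n\,dt)\xrightarrow{d}N_k ,
$$
jointly in $k$. The limit is centered Gaussian, with $\operatorname{Var}N_k=s_k^2$ and $\operatorname{Cov}(\xi,N_k)=-\mathcal I^{-1}c_k$. The nonnegative numbers $\sqrt n\int\varphi_k\lambda_n\,dt$ converge to a limit $\vartheta_k\in[0,\infty]$.

The negative parts in (4) are at most $4\sup_t|\Lambda_n(t)-\int_0^t\lambda_n\,ds|=O_p(n^{-1/2})$. The vectors $\hat{\mathcal I}^{-1}\hat c_k/(1+\hat s_k^2)$ are consistent and have norm at most $\|\hat{\mathcal I}^{-1/2}\|$. We may therefore take limits term by term, which gives
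$$
\sqrt n(\check\beta_n-\beta_n)\xrightarrow{d}\check h=\xi-\sum_k2^{-k}\frac{\mathcal I^{-1}c_k}{1+s_k^2}(N_k+\vartheta_k)^- .
$$
Terms with $s_k=0$ vanish. For the others, put $v_k=-\mathcal I^{-1}c_k/s_k^2$ and
$$
\xi_k=\xi+v_k(N_k+\vartheta_k)^-=(\xi-v_kN_k)+v_k\max(N_k,-\vartheta_k).
$$
Since $\xi-v_kN_k$ is centered and independent of $N_k$,
$$
\mathbb E\xi_k^{\otimes2}=\mathcal I^{-1}-v_k^{\otimes2}\,\mathbb E\big[N_k^2-\max(N_k,-\vartheta_k)^2\big]\le\mathcal I^{-1}.
$$
The limit $\check h$ is a convex combination of $\xi$ and the $\xi_k$, in which $\xi_k$ has weight $2^{-k}s_k^2/(1+s_k^2)$. Jensen's inequality gives $\mathbb E\check h^{\otimes2}\le\mathcal I^{-1}$.

Suppose that (F) holds on $J$. Some rational subinterval of $J$ has $c_k\ne0$, since otherwise $t\mapsto\int_0^te(s)\,ds$ would be midpoint affine on $J$, and $e$ would be constant there. Along the constant sequence $(\beta_0,\lambda_0)$, this interval has $\vartheta_k=0$. Hence $\mathbb E|\xi_k|^2=\mathbb E|\xi|^2-|v_k|^2s_k^2/2$, and Jensen's inequality gives $\mathbb E|\check h|^2<\mathbb E|\xi|^2$. ∎

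**Proof of Theorem 4(ii).** We show that the least favorable directions of the unrestricted model can be followed within the monotone model. Fix $a\in\mathbb R^p$ with $a^\top\mathcal I^{-1}a=1$. For $x\in\mathbb R$, put $h=x\mathcal I^{-1}a$, $g=-h^\top e$ and
$$
\lambda_n(t)=\sup\big\{\lambda_0(s)\exp(g(s)/\sqrt n):\ s\in(0,\tau),\ \sigma s\le\sigma t\big\}.
$$
Then $\sigma\lambda_n$ is nondecreasing. Where $\lambda_0$ vanishes, so does $\lambda_n$, and we put $g_n=g$. Elsewhere,
$$
g_n(t)=\sqrt n\log\frac{\lambda_n(t)}{\lambda_0(t)}=\sup_{\sigma s\le\sigma t}\Big\{g(s)-\sqrt n\log\frac{\lambda_0(t)}{\lambda_0(s)}\Big\}
$$
lies between $g(t)$ and $\sup g$. Since (F) fails, the continuous function $g$ equals $g(t)$ on the closure of $\{s:\lambda_0(s)=\lambda_0(t)\}$. Outside any neighborhood of this set, the subtracted term tends to infinity uniformly. Hence $g_n(t)\to g(t)$, and we have a local sequence. By (16), its loglikelihood ratio is
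$$
x\sqrt n\,a^\top(\hat\beta_n-\beta_0)-x^2/2+o_p(1).
$$

Under $(\beta_0,\lambda_0)$, let $(\zeta^*,\zeta)$ be a limit in distribution, along a subsequence, of
$$
\big(\sqrt n\,a^\top(\beta_n^*-\beta_0),\ \sqrt n\,a^\top(\hat\beta_n-\beta_0)\big).
$$
By Le Cam's third lemma, the limit law along the local sequence is obtained by tilting with $\exp(x\zeta-x^2/2)$. Under this law $\zeta\sim N(x,1)$, and the conditional law of $\zeta^*$ given $\zeta$ does not depend on $x$. Thus $\zeta^*$ is a randomized estimator of a normal mean.

Since $a^\top h=x$, the hypothesis says that the quadratic risk of $\zeta^*$ is at most one for every $x$. The observation $\zeta$ is an admissible estimator of a one-dimensional normal mean, and the loss is strictly convex. It follows that $\zeta^*=\zeta$ almost surely. As $a$ and the subsequence were arbitrary, the proof is complete. ∎

## References

1. Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer.
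2. Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10.
3. Balabdaoui, F. and Pitman, J. (2011). The distribution of the maximal difference between a Brownian bridge and its concave majorant. *Bernoulli* 17.
4. Beare, B. K. and Fang, Z. (2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. *Electron. J. Stat.* 11.
5. Begun, J. M., Hall, W. J., Huang, W.-M. and Wellner, J. A. (1983). Information and asymptotic efficiency in parametric–nonparametric models. *Ann. Statist.* 11.
6. Cheng, G. and Kosorok, M. R. (2008). General frequentist properties of the posterior profile distribution. *Ann. Statist.* 36.
7. Chung, D. and Chang, M. N. (1994). An isotonic estimator of the baseline hazard function in Cox's regression model under order restriction. *Statist. Probab. Lett.* 21.
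8. Cox, D. R. (1972). Regression models and life-tables (with discussion). *J. Roy. Statist. Soc. Ser. B* 34.
9. Durot, C. and Musta, E. (2019). On the $L_p$-error of the Grenander-type estimator in the Cox model. arXiv:1907.06933.
10. Efron, B. (1977). The efficiency of Cox's likelihood function for censored data. *J. Amer. Statist. Assoc.* 72.
11. Fernández, M. A., Rueda, C. and Salvador, B. (1999). The loss of efficiency estimating linear functions under restrictions. *Scand. J. Statist.* 26.
12. Groeneboom, P. (1983). The concave majorant of Brownian motion. *Ann. Probab.* 11.
13. Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electron. J. Probab.* 16.
14. Groeneboom, P. and Wellner, J. A. (2001). Computing Chernoff's distribution. *J. Comput. Graph. Statist.* 10.
15. Huang, J. (2002). A note on estimating a partly linear model under monotonicity constraints. *J. Statist. Plann. Inference* 107.
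16. Hui, R. and Jankowski, H. (2012). *CPHshape.* R package.
17. Jankowski, H. (2014). Convergence of linear functionals of the Grenander estimator under misspecification. *Ann. Statist.* 42.
18. Janson, S. (2012). Moments of the location of the maximum of Brownian motion with parabolic drift. arXiv:1209.3867.
19. Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34.
20. Kulikov, V. N. and Lopuhaä, H. P. (2006). The limit process of the difference between the empirical distribution function and its concave majorant. *Statist. Probab. Lett.* 76.
21. Kurtz, T. G. (1978). Strong approximation theorems for density dependent Markov chains. *Stochastic Process. Appl.* 6.
22. Lopuhaä, H. P. and Musta, E. (2018). Smoothed isotonic estimators of a monotone baseline hazard in the Cox model. *Scand. J. Statist.* 45.
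23. Lopuhaä, H. P. and Nane, G. F. (2013). Shape constrained non-parametric estimators of the baseline distribution in Cox proportional hazards model. *Scand. J. Statist.* 40. arXiv:1110.2345.
24. Marshall, A. W. and Proschan, F. (1965). Maximum likelihood estimation for distributions with monotone failure rate. *Ann. Math. Statist.* 36.
25. Nane, G. F. (2015). A likelihood ratio test for monotone baseline hazard functions in the Cox model. *Statist. Sinica* 25.
26. Oakes, D. (1977). The asymptotic information in censored survival data. *Biometrika* 64.
27. Rueda, C. and Salvador, B. (1995). Reduction of risk using restricted estimators. *Comm. Statist. Theory Methods* 24.
28. Tripathi, G. (2000). Local semiparametric efficiency bounds under shape restrictions. *Econometric Theory* 16.
29. van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* 23.
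30. Wang, Y. (1994). The limit distribution of the concave majorant of an empirical distribution function. *Statist. Probab. Lett.* 20.
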